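# State-Dependent Noise in Epoch-Based Stochastic Gradient Descent: Weight Variances in Arbitrarily Flat Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training examples are reshuffled in every epoch, the noise of stochastic gradient descent (SGD) is anti-correlated in time. Kühn and Rosenow computed the resulting stationary variances of SGD with momentum, assuming that the noise does not depend on the weights. For quadratic losses, this requires all examples to have the same Hessian. We remove that assumption. First, we expand the true stationary noise in a series whose leading term is the frozen noise. The series converges geometrically under a learning-rate condition that does not involve the epoch length or the smallest curvature. Second, we determine the variances along every Hessian eigenvector, with a non-asymptotic error bound. The weight variance is the Kühn–Rosenow value plus the response to an explicit white noise, and this second term dominates in the flattest directions. For least squares with noisy labels, the bounds are dimension-free for arbitrary features. The result establishes a variance floor that had been predicted heuristically, and corrects its height by a factor of up to two.

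*Keywords*: Stochastic Gradient Descent, Random Reshuffling, Multiplicative Noise, Stationary Covariance

## 1. Introduction

At a constant learning rate, SGD keeps fluctuating around a minimum of the loss. If batches are drawn independently and the noise covariance is proportional to the Hessian, these fluctuations are nearly isotropic [1]. In practice, however, the data are reshuffled and traversed in epochs. Kühn and Rosenow [2] showed that this changes the picture. At fixed weights, the gradient noise cancels over each epoch. Their main result [2, Theorem 4.3] turns this cancellation into exact weight and velocity variances, according to which the weight variance vanishes linearly with the curvature.

That result concerns a model in which the noise is evaluated at fixed weights. In the actual algorithm the weights move during an epoch, and the cancellation is incomplete. The remainder is small, but a flat direction accumulates it over many epochs. A heuristic calculation in [2, Appendix E] accordingly suggests a floor for the variance. It treats the batch Hessians as uncorrelated in time and uncorrelated with the batch gradients, although both come from the same permutation.

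Here we analyze the actual iteration for quadratic losses with example-dependent Hessians. The difficulty is to control the error relative to a very small variance, in a direction that relaxes arbitrarily slowly, while other directions relax many times per epoch.

### Our contributions

- We construct the stationary noise as a geometrically convergent series (Theorem 4.1). The Hessians of the examples need not commute or be positive semidefinite. Minibatches and heavy-ball momentum are included.
- We compute the covariance of the leading noise that survives summation over an epoch (Proposition 4.2).
- We obtain the weight and velocity variances of the actual algorithm, with errors that stay controlled as the curvature tends to zero (Theorem 4.3). For identical Hessians the errors vanish, and the theorem of [2] is recovered.
- For an explicit family of features, we derive a variance–curvature relation whose relative error tends to zero in all directions simultaneously (Corollary 5.1). Two examples show that neither smallness condition of the main theorem can be dispensed with.

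## 2. Background

Let $L=\frac1N\sum_{n=1}^N l_n$ be a loss on $\mathbb R^d$, with $N\ge4$. SGD with learning rate $\eta$, momentum $0\le\beta<1$ and batch size $S$ is
$$
v_k=\beta v_{k-1}-\frac{\eta}{S}\sum_{n\in\mathcal B_k}\nabla l_n(\theta_{k-1}),\qquad \theta_k=\theta_{k-1}+v_k .
$$
We assume that $M=N/S\ge2$ is an integer. Epoch $e$ consists of the steps $I_e=\{eM+1,\dots,eM+M\}$. Its batches are the consecutive blocks of a uniform permutation $\pi_e$, drawn independently for each epoch. We write $\mathbb E_\pi$ and $\operatorname{Var}_\pi$ for mean and variance over the permutations.

Place the minimum of $L$ at the origin. Let its Hessian $H$ have orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_i$. As in [2], $\sigma_{\theta,i}^2$ and $\sigma_{v,i}^2$ are the limiting empirical variances of $u_i^\top\theta_k$ and $u_i^\top v_k$ along one run. We use
$$
|a|_H^2=a^\top Ha,\qquad \langle w,\xi\rangle=\sum_kw_k^\top\xi_k,\qquad \|w\|_H^2=\sum_k|w_k|_H^2 .
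$$
A *test sequence* is a deterministic, absolutely summable sequence $(w_k)_{k\in\mathbb Z}$ in $\mathbb R^d$.

The response $G_h(\lambda)$ to a unit gradient is defined by $G_h=0$ for $h<0$, $G_0=\eta$, and
$$
G_h=(1+\beta-\eta\lambda)G_{h-1}-\beta G_{h-2}\qquad(h\ge1).
$$
When acting on vectors, $G_h$ means $G_h(H)$. Put $\gamma=\eta/(1-\beta)$ and $\Gamma_h=\sum_kG_kG_{k+h}$. In the stable range $0<\eta\lambda<2(1+\beta)$, the standard variance formulas for this recursion [1, 2] are
$$
\Gamma_0(\lambda)=\frac{\gamma(1+\beta)}{\lambda\,(2(1+\beta)-\eta\lambda)},\qquad
\sum_h(G_h-G_{h-1})^2=\frac{2\eta\gamma}{2(1+\beta)-\eta\lambda}. \tag{1}
$$

An upper index $n$ labels an example, and a lower index $k$ denotes the average over $\mathcal B_k$. Let $g^n=\nabla l_n(0)$ and $C_0=\frac1{N-1}\sum_ng^ng^{n\top}$. Within an epoch, $\operatorname{cov}(g_k,g_j)=(\delta_{kj}/S-1/N)C_0$. Hence
$$
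\operatorname{Var}_\pi\langle w,g\rangle=\frac1S\sum_k\tilde w_k^\top C_0\tilde w_k , \tag{2}
$$
where $\tilde w$ is $w$ with its average over each epoch subtracted.

The *frozen model* of [2] is $\theta^{(1)}_k=-\sum_jG_{k-j}g_j$. We denote its variances by $\sigma^2_{\theta,i,0}$ and $\sigma^2_{v,i,0}$. Thus
$$
\sigma^2_{\theta,i,0}=u_i^\top C_0u_i\Big[\frac{\Gamma_0(\lambda_i)}S-\frac1N\sum_{|h|<M}\Big(1-\frac{|h|}M\Big)\Gamma_h(\lambda_i)\Big],
$$
and $\sigma^2_{v,i,0}$ is obtained by replacing $G_h$ with $G_h-G_{h-1}$. These are the quantities evaluated in closed form in [2, Theorem 4.3].

## 3. Related Work

### 3.1 Stationary fluctuations under reshuffling

The closest work is [2]. It already notes that $C_0$ and $H$ need not commute if variances are measured along Hessian eigenvectors, so its essential restriction is the frozen noise. Earlier, Ying et al. [3] computed the stationary mean-square error, without momentum, of a model in which the noise is frozen at the start of each epoch. They bounded the distance to the true iteration in Euclidean norm, for learning rates of order $1/N$ and with constants depending on the condition number. Gross et al. [4] studied weight fluctuations of linear networks in a continuum approximation. Perko [5] developed continuous-time models driven by one Brownian bridge per epoch.

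For the actual iteration, Beneventano [6] and Lok et al. [7] analyze the mean iterate. Emmanouilidis et al. [8] study stationary distributions and their bias, and Shaw and Whalley [9] bound the mean-square error with momentum. Liu [10] and Chen and Zhang [11] prove bounds on the objective at learning rates that do not scale as $1/N$. See [12] for a survey. These results do not determine the variance in an individual flat direction. To our knowledge, no such result was available for state-dependent noise uniformly in the epoch length and the conditioning.

### 3.2 Expansions and permutation statistics

Expanding a linear stochastic recursion around its frozen version is the method of Aguech, Moulines and Priouret [13]. Bach and Moulines [14] used it for least squares with independent samples. Our contribution is to bound all orders under reshuffling.

The proof uses commuting variables of square zero, a known device for counting permutations [15]. We control the resulting creation and annihilation operators by a number operator, in the spirit of the graded sector condition [16]. The second-order term is a doubly indexed permutation statistic [17], whose variance we compute by standard representation theory [18].

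## 4. Theory

### 4.1 Assumptions and scales

**Assumption 1: Quadratic example losses.** We have $\nabla l_n(\theta)=g^n+(H+\Delta^n)\theta$, where the $\Delta^n$ are symmetric, $\sum_ng^n=0$ and $\sum_n\Delta^n=0$. Moreover, $0<\eta\lambda_i<2(1+\beta)$ for all $i$.

The gradient noise is then $\xi_k=g_k+\Delta_k\theta_{k-1}$. We measure curvature by
$$
x_i=\gamma M\lambda_i,\qquad \hat x_i=\min(1,x_i).
$$
The crossover of [2] is at $x_i=3$. The damping is measured by
$$
Q=\max_i\ \lambda_i\sum_h|G_h(\lambda_i)| .
$$
This number is finite throughout the stable range. Since $\sum_hG_h=1/\lambda$, it is at least one. It equals one when $\eta\lambda_{\max}\le(1-\sqrt\beta)^2$, because then $G_h\ge0$. **Throughout, $c$ and $K$ are positive constants that depend only on an upper bound for $Q$.** They may change from line to line.

**Assumption 2: Size of the noise.** We work in either of two settings. Each specifies numbers $\sigma$, $R$ and $\nu$, from which we form
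$$
s^2=\frac{\gamma\sigma^2}{S},\qquad \varepsilon=\frac{\gamma R^2}{S},\qquad \delta^2=\varepsilon(1+\nu).
$$

*(A) An arbitrary fixed data set.* Choose $\sigma$ and $\kappa$ such that, for all $a,a'$,
$$
\frac1N\sum_n(a^\top g^n)^2\le\sigma^2|a|_H^2,\qquad \frac1N\sum_n(a^\top\Delta^na')^2\le\kappa|a|_H^2|a'|_H^2 .
$$
Such numbers always exist, and Gaussian fourth moments give $\kappa=2$. Put $R^2=\kappa\operatorname{Tr}H$ and $\nu=\sum_ix_i/(1+x_i)$. Here $\nu$ is the effective number of directions that relax within an epoch.

*(B) Least squares with noisy labels.* Let $l_n=\frac12(\phi_n^\top\theta-y_n)^2$, optionally with a common weight-decay term. The features are fixed and arbitrary, with $|\phi_n|\le R$. The labels are random and independent of the permutations. The vector $r$ of residuals at the minimum satisfies $\mathbb E_y\,rr^\top\preceq\sigma^2\mathbf 1$, as it does for ordinary least squares with a linear teacher and independent centered label noise of variance $\sigma^2$. We again move the minimum to the origin, and put $\nu=\varepsilon$.

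In (B), the reported variances and covariance matrices are computed for given labels and then averaged with $\mathbb E_y$. In (A), the symbol $\mathbb E_y$ can be ignored. Both settings give
$$
\mathbb E_y\frac1N\sum_ng^ng^{n\top}\preceq\sigma^2H,\qquad \frac1N\sum_n(\Delta^n)^2\preceq R^2H. \tag{3}
$$
In (A), sum over $a'=u_i$. In (B), use that $g^n$ and $\Delta^n$ are the centered versions of $\phi_nr_n$ and $\phi_n\phi_n^\top$.

### 4.2 Expansion of the noise

Iterating the relation between noise and weights gives
$$
\xi^{(1)}_k=g_k,\qquad \theta^{(p)}_k=-\sum_jG_{k-j}\xi^{(p)}_j,\qquad \xi^{(p+1)}_k=\Delta_k\theta^{(p)}_{k-1}.
$$

**Theorem 4.1.** *For every $p\ge2$ and every test sequence $w$,*
$$
\mathbb E_y\operatorname{Var}_\pi\langle w,\xi^{(p)}\rangle\le(1+\nu)\frac{\sigma^2}S(K\varepsilon)^{p-1}\|w\|_H^2 . \tag{4}
$$
*If $w$ is supported in one epoch, then also*
$$
\mathbb E_y\big(\mathbb E_\pi\langle w,\xi^{(p)}\rangle\big)^2\le\nu\frac{\sigma^2}S(K\varepsilon)^{p-1}\|w\|_H^2 . \tag{5}
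$$
*For $\varepsilon\le c$, the series $\xi=\sum_p\xi^{(p)}$ and $\theta=\sum_p\theta^{(p)}$ converge in mean square. They define a run of SGD that is stationary under shifts by one epoch. Almost surely, every run has the same limiting empirical variances as this one.*

The proof is in Appendices B and C. The factor $\|w\|_H^2$ is what makes flat directions accessible. The response in direction $u_i$ lasts for about $1/(\gamma\lambda_i)$ steps, but its squared $H$-norm is $\lambda_i\Gamma_0(\lambda_i)\le Q\gamma$, however small $\lambda_i$ is.

### 4.3 The noise that survives an epoch

The first term of the series sums to zero over an epoch. The second does not, and we define
$$
W=\frac1M\,\mathbb E_y\operatorname{cov}_\pi\Big(\sum_{k=1}^M\Delta_k\theta^{(1)}_{k-1}\Big).
$$
Equation (D.1) gives $W$ exactly. Since the $\Delta_k$ also sum to zero, a displacement that is constant during the epoch contributes nothing. The relevant covariance is therefore that of the motion *within* an epoch:
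$$
\Sigma_{\rm in}=\frac1M\sum_{k=1}^M\mathbb E_y\operatorname{cov}_\pi\Big(\theta^{(1)}_{k-1}-\frac1M\sum_{j=1}^M\theta^{(1)}_{j-1}\Big).
$$
It is explicit by (2). Let $J_{kj}$, for $1\le k,j\le M$, be the array $-G_{k-1-j}$ centered in both indices.

**Proposition 4.2.** *In setting (B), for every vector $u$,*
$$
\Big|u^\top Wu-\frac1{S(N-1)}\sum_nu^\top\Delta^n\Sigma_{\rm in}\Delta^nu\Big|\le K\frac{\sigma^2}S\varepsilon^2|u|_H^2 . \tag{6}
$$
*In setting (A), if $|g^n|\le2\sigma R$ for all $n$, the same bound holds after adding*
$$
\frac1{MS^2}\sum_{k,j=1}^M\operatorname{Tr}(J_{kj}T_uJ_{jk}T_u),\qquad T_u=\frac1{N-1}\sum_ng^nu^\top\Delta^n, \tag{7}
$$
*to the approximation of $u^\top Wu$.*

The term (7) accounts for correlations between the gradient and the Hessian of an example. The calculation is in Appendix D.

### 4.4 Variances of the actual iteration

**Theorem 4.3.** *Let $\varepsilon\le c$ and $\delta\le1$, and put $\rho=\delta\sqrt\varepsilon\,s$. Define*
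$$
\hat\sigma_i^2=\sigma^2_{\theta,i,0}+\frac{\eta(1+\beta)}{(1-\beta)(2(1+\beta)-\eta\lambda_i)}\cdot\frac{u_i^\top Wu_i}{\lambda_i}. \tag{8}
$$
*Then, for every Hessian eigenvector,*
$$
|\sigma^2_{\theta,i}-\hat\sigma_i^2|\le K\big(\delta\,\hat x_is^2+\rho\,\hat\sigma_i+\rho^2\big),\qquad
|\sigma_{v,i}-\sigma_{v,i,0}|\le K\delta s\sqrt{\eta\lambda_i}. \tag{9}
$$

The proof is in Appendix E. By (1), the second term of (8) is the variance produced by white noise of covariance $W$.

The natural scales of the two terms in (8) are $\hat x_is^2$ and $\varepsilon s^2$. Whenever $\hat\sigma_i^2$ is at least a fixed multiple of $(\hat x_i+\varepsilon)s^2$, the relative error is $O(\delta)$, with no lower bound on $\lambda_i$. In setting (B) this is $O(\sqrt\varepsilon)$, in any dimension.

If all examples have the same Hessian, we may take $\kappa=0$ in (A). Then $W=0$ and $\delta=0$, so (9) reduces to the exact result of [2].

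## 5. Examples

### 5.1 A closed form for all curvatures

Consider ordinary least squares with a linear teacher and independent centered label noise of variance $\sigma^2$. Let the features have components $u_j^\top\phi_n=\pm\sqrt{\lambda_j}$. Orthogonal sign patterns, such as columns of a Hadamard matrix, realize any spectrum in this way. Here $R^2=\operatorname{Tr}H$ and $\varepsilon=\frac1N\sum_jx_j$. Define
$$
\Phi(x)=1-\frac2x+\frac{2(1-\mathrm e^{-x})}{x^2},\qquad
\Phi_{\rm in}(x)=1-\frac2x+\frac{4(1-\mathrm e^{-x})\tanh(x/2)}{x^3}.
$$
Both tend to one as $x\to\infty$. As $x\to0$, we have $\Phi(x)\sim x/3$ and $\Phi_{\rm in}(x)\sim x/6$.

**Corollary 5.1. Relations for all Hessian eigenvalues:** *Fix $\beta$. Take any sequence of such problems along which $1/M$, $\eta\lambda_{\max}$, $\varepsilon$ and $d/N$ tend to zero. Then, uniformly in $i$,*
$$
\sigma^2_{\theta,i}=(1+o(1))\,\frac{s^2}{2}\,[\Phi(x_i)+\Phi_0],\qquad
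\Phi_0=\frac1{2N}\sum_jx_j\Phi_{\rm in}(x_j),
$$
*and $\sigma^2_{v,i}=(1+o(1))\,s^2\eta\lambda_i/(1+\beta)$.*

The proof is in Appendix F. Table 1 lists the three regimes, together with the correlation time $\tau_i=2\sigma^2_{\theta,i}/\sigma^2_{v,i}$ of [2].

| curvature | weight variance | correlation time |
|---|---|---|
| $x_i\gg1$ | $s^2/2$ | $\frac{1+\beta}{\eta\lambda_i}$ |
| $\Phi_0\ll x_i\ll1$ | $s^2x_i/6$ | $\frac M3\frac{1+\beta}{1-\beta}$ |
| $x_i\ll\Phi_0$ | $s^2\Phi_0/2$ | $\Phi_0\frac{1+\beta}{\eta\lambda_i}$ |

*Table 1. Leading behavior in Corollary 5.1. The frozen model gives the first two rows. In the third, it underestimates the variance by an unbounded factor.*

### 5.2 Necessity of the conditions

**Small $\varepsilon$.** Take $\beta=0$, $d=N$, $M\ge3$ and $\phi_n=R\mathbf e_n$, with $\varepsilon=3$. Then $\eta\lambda_i=3/M$, so $Q=1$. Nevertheless, each epoch multiplies each coordinate by $1-\varepsilon=-2$, and SGD diverges.

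**Small $\delta$.** In setting (A), $\delta$ cannot be replaced by $\sqrt\varepsilon$. Take $\beta=0$, $d\ge2$, $H=\lambda\mathbf 1$ and $\eta M\lambda=1$. Let $q_n$ run equally often through the vectors $\pm\sqrt{d-1}\,\mathbf e_j$ with $j\ge2$, and set
$$
g^n=\sigma\sqrt\lambda\,q_n,\qquad \Delta^n=\lambda(\mathbf e_1q_n^\top+q_n\mathbf e_1^\top).
$$
We may take $\kappa=1$, so that $\varepsilon=d/N$ and $\nu=d/2$. In direction $u_1=\mathbf e_1$, the frozen variance is zero. Since $\Sigma_{\rm in}\preceq Ks^2\mathbf 1$ and $\|T_{u_1}\|_F^2\le2\sigma^2\lambda^3d$, Proposition 4.2 gives $\hat\sigma_1^2\le K\varepsilon s^2$. On the other hand, for $1\le k\le M$,
$$
\mathbb E_\pi\xi^{(2)}_k=\frac{1}{N(N-1)}\sum_{j=1}^{k-1}\sum_n\Delta^nG_{k-1-j}g^n
=\sigma\sqrt\lambda\,\frac{d-1}{N-1}\big(1-(1-1/M)^{k-1}\big)\mathbf e_1 .
$$
Divide the response $\mathbb E_\pi u_1^\top\theta^{(2)}_k$ by $-\sigma(d-1)/(\sqrt\lambda(N-1))$. As $M\to\infty$, it converges to the solution of $Y'=-Y+1-\mathrm e^{-t}$ with $Y(0)=Y(1)$, which is not constant. For large $M$, the variance of this response over an epoch is therefore at least $c\sigma^2\varepsilon^2/\lambda\ge c\delta^2s^2$.

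By (5) and Lemma A.1(ii), the higher orders change this periodic motion by at most $K\varepsilon\delta^2s^2$ in mean square. Hence $\sigma^2_{\theta,1}\ge c\delta^2s^2$ for small $\varepsilon$. If $\varepsilon\to0$ while $\delta$ stays of order one, (8) fails.

## 6. Discussion

The heuristic floor of [2, Appendix E] is the one in Corollary 5.1 with $\Phi$ in place of $\Phi_{\rm in}$. In that setting it is therefore asymptotically correct when the sum is dominated by directions that relax many times per epoch. It is too large by a factor of two when all directions relax slowly. The difference comes from the anti-correlation of the batch Hessians. For a general fixed data set, the term (7) must be included as well.

Our results have three limitations. The example losses are quadratic, so effects of third derivatives are not covered. The dimension-free version concerns variances averaged over the labels. Finally, the constants in the proof are large, so the bounds do not certify the numerical accuracy of (8) for a particular network experiment.

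### Conclusion

For small $\delta$, the weight variances of epoch-based SGD are described by two noise sources: the anti-correlated noise of the frozen model, and a weak white noise generated by the motion of the weights within an epoch. The first suppresses fluctuations in flat directions, and the second determines where this suppression ends.

## Appendix A. Properties of the Response

Fix an eigenvalue $\lambda$ and put $\hat x=\min(1,\gamma M\lambda)$. Let $D_h=G_h-G_{h-1}$. Define the periodizations $G^\circ_r=\sum_lG_{r+lM}$ and $D^\circ_r=\sum_lD_{r+lM}$.

**Lemma A.1.**

(i) $|G_h|\le\gamma$, $\ \lambda\Gamma_0\le Q\gamma$, and $\sum_h|D_h|\le2Q\gamma$.

(ii) $|G^\circ_r-\frac1{M\lambda}|\le2Q\gamma$, and $\lambda\sum_{r=1}^M(G^\circ_r-\frac1{M\lambda})^2\le4Q^2\gamma\hat x$.

(iii) Both $\sum_hD_h^2$ and $\sum_{r=1}^M(D^\circ_r)^2$ are at most $4Q^2\eta\gamma$.

(iv) Let $w_k=G_{k_0-k}$, and let $w^e$ be its restriction to $I_e$. Then $\lambda\sum_e\|\tilde w^e\|_2\|w^e\|_2\le2Q\gamma\hat x$.

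*Proof.* (i) For $\beta>0$, we have $G_h=\eta\beta^{h/2}U_h\big(\frac{1+\beta-\eta\lambda}{2\sqrt\beta}\big)$, where $U_h$ is the Chebyshev polynomial of the second kind. If $a_0\ge1$ and $|a|\le a_0$, then $|U_h(a)|\le U_h(a_0)$. Thus $|G_h(\lambda)|\le G_h(0)\le\gamma$. For $\beta=0$ this bound is immediate. The second bound follows from the definition of $Q$. For the third, sum absolute values in
$$
D_h=\beta D_{h-1}-\eta\lambda G_{h-1}+\eta\mathbf 1_{h=0}. \tag{A.1}
$$

(ii) The sequence $G^\circ$ has mean $1/(M\lambda)$ and oscillation at most $\sum_h|D_h|$. This gives the first bound. For the second, bound the sum in two ways: by $M$ times its largest term, and by using $\lambda\sum_r|G^\circ_r-\frac1{M\lambda}|\le2Q$.

(iii) By (A.1), the Fourier transform satisfies $|\hat D(\omega)|^2\le4Q^2\eta^2|1-\beta\mathrm e^{\mathrm i\omega}|^{-2}$. The right side is even, nonincreasing on $[0,\pi]$, and has mean $4Q^2\eta^2/(1-\beta^2)$. Parseval's identity gives the first bound. The second sum equals $\frac1M\sum_{j=1}^{M-1}|\hat D(2\pi j/M)|^2$, because $\hat D(0)=0$. By monotonicity, it is bounded by the same mean.

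(iv) The expression is at most $\lambda\Gamma_0$. Also, $\|w^e\|_2\le\sqrt M\gamma$ and $\sum_e\|\tilde w^e\|_2\le\sqrt M\sum_h|D_h|$. Take the smaller of the two resulting bounds. ∎

## Appendix B. Comparison with Independent Variables

Consider finitely many epochs. Each has $N$ *slots*, with $S$ slots per step. Let $X_{t,n}$ be the indicator that slot $t$ holds example $n$, and let $e(t)$ be the epoch of $t$. Call a polynomial in the $X_{t,n}$ *multilinear* if each monomial uses each slot at most once.

Let $\mathcal F=\bigotimes_{e,n}\mathbb C^2$. Each factor has two basis states, "empty" and "occupied". An occupied factor is called a *particle*, and $\Omega$ is the state without particles. Let $b_{e,n}$ map the occupied state of factor $(e,n)$ to the empty one, and the empty one to zero. Then $\mathcal N_e=\sum_nb_{e,n}^*b_{e,n}$ counts the particles in epoch $e$. On each factor, set
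$$
z=\begin{pmatrix}1&\mathrm i\\ \mathrm i&-1\end{pmatrix}=1+b^*(\mathrm i-2b)+\mathrm ib . \tag{B.1}
$$
The operators $z_{e,n}$ commute. They satisfy $z^\top=z$, $z^2=0$, $\|z\|=2$ and $\Omega^\top z\Omega=1$.

For $0\le q\le N$, put $c_q=N^q(N-q)!/N!$. We have $c_q\le\mathrm e^q$, since the geometric mean of $N,\dots,N-q+1$ is at least $(N!)^{1/N}\ge N/\mathrm e$. Hence
$$
\frac1{2\pi}\Big(1+2\sum_{q=1}^Nc_q9^{-q}\cos q\varphi\Big)
$$
is a probability density on $[0,2\pi]$. Under it, $\omega=9\mathrm e^{\mathrm i\varphi}$ has moments $\mathbb E\omega^q=c_q$ for $q\le N$. Take independent copies $\omega_e$ and independent uniform signs $\chi_{t,n}$, and define
$$
Y_{t,n}=\frac{\omega_{e(t)}}Nz_{e(t),n},\qquad \hat X_{t,n}=Y_{t,n}+\frac{19}{\sqrt N}\chi_{t,n}.
$$

**Lemma B.1.** *Every multilinear polynomial $F$ with coefficients in a real Euclidean space satisfies*
$$
\mathbb E_\pi F(X)=\mathbb E_{\omega,\chi}\,\Omega^\top F(\hat X)\Omega,\qquad
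\mathbb E_\pi|F(X)|^2\le\mathbb E_{\omega,\chi}\|F(\hat X)\Omega\|^2 .
$$

*Proof.* It suffices to treat scalar $F$. Consider a product of indicators for $q$ distinct slots of one epoch. Its mean is $(N-q)!/N!$ if the examples are distinct, and zero otherwise. The same is true of $\mathbb E_\omega\Omega^\top\prod Y_{t,n}\Omega$. Both expressions factor over epochs, so
$$
\mathbb E_\pi F(X)=\mathbb E_\omega\Omega^\top F(Y)\Omega. \tag{B.2}
$$
Since $\mathbb E_\chi F(\hat X)=F(Y)$, this proves the first claim.

Make $F^2$ multilinear using $X_{t,n}X_{t,m}=\delta_{nm}X_{t,n}$, and apply (B.2). At each slot used by both factors, write
$$
\delta_{nm}Y_{t,n}=Y_{t,n}Y_{t,m}+\Xi_{t;nm}.
$$
As an operator on $\mathbb C^N\otimes\mathcal F$, the block matrix $\Xi_t$ has norm at most $18/N+18^2/N\le19^2/N$.

For a set $U$ of slots and a map $\mathbf n:U\to\{1,\dots,N\}$, let $F_{U,\mathbf n}$ be the derivative of $F$ in the variables $X_{t,\mathbf n(t)}$, $t\in U$. Collect terms according to the slots at which $\Xi$ is chosen. All the operators commute and are symmetric, so
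$$
\mathbb E_\pi F^2=\mathbb E_\omega\sum_U\sum_{\mathbf n,\mathbf m}\big(F_{U,\mathbf n}(Y)\Omega\big)^\top\prod_{t\in U}\Xi_{t;\mathbf n(t)\mathbf m(t)}\;F_{U,\mathbf m}(Y)\Omega .
$$
The operator in the middle is a product of $|U|$ operators $\Xi_t$, each acting on $\mathcal F$ and its own copy of $\mathbb C^N$. Therefore
$$
\mathbb E_\pi F^2\le\mathbb E_\omega\sum_{U,\mathbf n}\Big(\frac{19^2}N\Big)^{|U|}\|F_{U,\mathbf n}(Y)\Omega\|^2 .
$$
The products $\prod_{t\in U}\chi_{t,\mathbf n(t)}$ are orthonormal. Expanding $F(\hat X)$ around $Y$ shows that the right side equals $\mathbb E_{\omega,\chi}\|F(\hat X)\Omega\|^2$. ∎

## Appendix C. Calculation of the Noise Expansion

For a test sequence $w$, define
$$
w^{(0)}=w,\qquad w^{(p+1)}_k=-\sum_{j>k}G_{j-1-k}\Delta_jw^{(p)}_j .
$$
Then $w^{(p)}_k$ is multilinear in the slots of steps later than $k$. In the proofs of the next two lemmas, we restrict all time indices to a finite interval of whole epochs. The bounds do not depend on that interval. At fixed order all sums converge absolutely, so Fatou's lemma removes the restriction.

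### C.1 Propagation

Substitute $\hat X$ for $X$. Since $\sum_n\Delta^n=0$, the batch average $\Delta_k$ for $k\in I_e$ becomes
$$
\hat\Delta_k=\underbrace{\frac{\omega_e}N\sum_n\Delta^n(z_{e,n}-1)}_{V_k}
+\underbrace{\frac{19}{S\sqrt N}\sum_{t\text{ in step }k}\ \sum_n\chi_{t,n}\Delta^n}_{V'_k}. \tag{C.1}
$$
Let $\psi^{(p)}_k\in\mathbb C^d\otimes\mathcal F$ be the resulting version of $w^{(p)}_k$, applied to $\Omega$. By induction, it has three properties:

- It contains at most $p$ particles.
- It has no particle in an epoch before that of $k$.
- It depends on $\chi$ only through the signs of steps later than $k$.

For $k\in I_e$, write $\mathcal N_{[k]}=\mathcal N_e$ and $B_k=H+\mathcal N_{[k]}/(\gamma M)$.

**Lemma C.1.** *For every value of $\omega$,*
$$
\sum_k\mathbb E_\chi\|B_k^{1/2}\psi^{(p)}_k\|^2\le(K\varepsilon)^p\|w\|_H^2 .
$$
*Consequently, $\mathbb E_\pi\|w^{(p)}\|_H^2\le(K\varepsilon)^p\|w\|_H^2$.*

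*Proof.* Introduce
$$
\Theta_k=\exp\Big(-\frac1M\sum_{l>k}\mathcal N_{[l]}\Big),\qquad \varphi^{(p)}_k=\Theta_k\psi^{(p)}_k,\qquad \mathcal E_p=\sum_k\mathbb E_\chi\|B_k^{1/2}\varphi^{(p)}_k\|^2 .
$$
On states with at most $p$ particles, $\Theta_k\succeq\mathrm e^{-p}$. Also $\mathcal E_0=\|w\|_H^2$. It is therefore enough to prove $\mathcal E_{p+1}\le K\varepsilon\,\mathcal E_p$. The recursion reads
$$
\varphi^{(p+1)}_k=-\sum_{j>k}L_{kj}\big(\Theta_jV_j\Theta_j^{-1}+V'_j\big)\varphi^{(p)}_j,\qquad L_{kj}=G_{j-1-k}\Theta_k\Theta_j^{-1}.
$$

*The kernel.* The operators $L_{kj}$ and $B_k$ are diagonal in the product of the Hessian eigenbasis and the occupation basis. Fix an eigenvalue $\lambda$ and an occupation state. Let $I$ be its earliest occupied epoch, containing $m$ particles. By the second property above, only steps $j\le\max I$ supply this state. On these steps, $B_k=\lambda+\mathbf 1_I(k)\,m/(\gamma M)$.

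Split the scalar kernel $B_k^{1/2}L_{kj}B_j^{1/2}$ into three blocks.

1. If $k$ and $j$ precede $I$, it is bounded by $\lambda|G_{j-1-k}|$. Its $\ell^2$ operator norm is at most $Q$.
2. If $k,j\in I$, it is bounded by $\lambda|G_{j-1-k}|+\frac mM\mathrm e^{-m(j-k)/M}$. Its norm is at most $Q+1$.
3. If $k$ precedes $I$ and $j\in I$, it is bounded by
$$
\lambda|G_{j-1-k}|+\sqrt{\frac{\lambda m}{\gamma M}}\,|G_{j-1-k}|\,\mathrm e^{-m(j+1-\min I)/M}.
$$
The first term has norm at most $Q$. The second has squared Hilbert–Schmidt norm at most $\frac{m}{\gamma M}\cdot Q\gamma\cdot\frac M{2m}\le Q$.

The whole kernel thus has norm at most $5Q$. In addition, for each such $j$,
$$
\sum_kB_kL_{kj}^2\le\lambda\Gamma_0+\frac{m\gamma}M\sum_{h\ge1}\mathrm e^{-2mh/M}\le2Q\gamma . \tag{C.2}
$$
For the state without particles, $B_k=\lambda$ and both bounds are immediate.

*The term $V_j$.* Conjugation by $\Theta_j$ multiplies $b$ by $\mathrm e^\tau$ and $b^*$ by $\mathrm e^{-\tau}$, for some $\tau\in[0,1]$. By (B.1), Cauchy–Schwarz and (3),
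$$
\begin{aligned}
|\langle\varphi',\Theta_jV_j\Theta_j^{-1}\varphi\rangle|
&\le\frac{27}N\sum_n\big(\|b_n\varphi'\|\,\|\Delta^n\varphi\|+\|\Delta^n\varphi'\|\,\|b_n\varphi\|\big)\\
&\le54\sqrt\varepsilon\,\|B_j^{1/2}\varphi'\|\,\|B_j^{1/2}\varphi\| .
\end{aligned}
$$
Here $b_n$ belongs to the epoch of $j$, and we used $\sum_n\|b_n\varphi\|^2\le\gamma M\|B_j^{1/2}\varphi\|^2$. This term contributes at most $270Q\sqrt{\varepsilon\mathcal E_p}$ to $\sqrt{\mathcal E_{p+1}}$.

*The term $V'_j$.* By the third property, the vectors $V'_j\varphi^{(p)}_j$ are martingale differences in reversed time. By (3), their mean squared norms are at most $19^2(R^2/S)\,\mathbb E_\chi\|H^{1/2}\varphi^{(p)}_j\|^2$. By orthogonality and (C.2), they contribute at most $19\sqrt{2Q\varepsilon\mathcal E_p}$.

This proves the first claim. The second follows from Lemma B.1. ∎

### C.2 The last factor

A *source* is a family of vectors $f_k^n$ that is $M$-periodic in $k$ and satisfies $\sum_nf^n_k=0$. It may depend on the labels, but not on the permutations. Put $B=H+\mathbf 1/(\gamma M)$. We say that the source has constants $(\alpha,\alpha')$ if, for all deterministic vectors $a$ and $a_{k,n}$,
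$$
\mathbb E_y\frac1N\sum_n(a^\top f_k^n)^2\le S\alpha^2|a|_H^2\quad\text{for each }k, \tag{C.3}
$$
$$
\mathbb E_y\Big(\frac1N\sum_{k=1}^M\sum_na_{k,n}^\top f_k^n\Big)^2\le\alpha'^2\sum_{k,n}|a_{k,n}|_B^2 . \tag{C.4}
$$

**Lemma C.2.** *Let $F_e=\sum_{k\in I_e}w^{(p)\top}_kf_k$. Then*
$$
\sum_e\mathbb E_y\mathbb E_\pi F_e^2\le K(\alpha^2+\alpha'^2)(K\varepsilon)^p\|w\|_H^2,\qquad
\mathbb E_y(\mathbb E_\pi F_e)^2\le\alpha'^2(K\varepsilon)^p\|w\|_H^2 .
$$

*Proof.* Apply Lemma B.1, and write $\psi_k=\psi_k^{(p)}$. This vector does not depend on the labels, because the $\Delta^n$ do not. Hence (C.3) and (C.4) can be applied to the real and imaginary parts of its coordinates in $\mathcal F$. As in (C.1) and (B.1), the last factor splits into three parts.

The terms containing the signs $\chi$ are orthogonal for different $k$. By (C.3), their sum has mean square at most $19^2\alpha^2\sum_{k\in I_e}\mathbb E\|H^{1/2}\psi_k\|^2$.

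The second part is
$$
\frac{\omega_e}N\sum_{k\in I_e}\sum_nb_n^*(\mathrm i-2b_n)f_k^{n\top}\psi_k .
$$
For vectors $\zeta_n$ with at most $p$ particles, $\|\sum_nb_n^*\zeta_n\|^2\le(p+1)\sum_n\|\zeta_n\|^2$. To see this, pair the sum with a vector having at most $p+1$ particles and use Cauchy–Schwarz. Now apply (C.3), and Cauchy–Schwarz over the $M$ steps. Since $MS=N$, the mean square is at most $K(p+1)\alpha^2\sum_{k\in I_e}\mathbb E\|H^{1/2}\psi_k\|^2$.

The third part is $\frac{\mathrm i\omega_e}N\sum_{k\in I_e}\sum_nf_k^{n\top}b_n\psi_k$. By (C.4), its mean square is at most
$$
81\alpha'^2\sum_{k\in I_e}\mathbb E\langle\psi_k,\mathcal N_eB\psi_k\rangle\le81p\,\alpha'^2\sum_{k\in I_e}\mathbb E\|B_k^{1/2}\psi_k\|^2 .
$$
Sum over $e$ and apply Lemma C.1. Absorbing the factors $p$ into $K^p$ gives the first bound.

In the formula for the mean, the first part averages to zero and the second is annihilated by $\Omega^\top$. Only the third remains, and Jensen's inequality gives the second bound. ∎

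### C.3 Proof of Theorem 4.1

**The source $g$.** By (3), we may take $\alpha_0^2=\sigma^2/S$. We may also take $\alpha_0'^2=\nu\sigma^2/S$. In (A), this follows from Cauchy–Schwarz and
$$
\frac1N\sum_n|g^n|^2_{B^{-1}}\le\sigma^2\operatorname{Tr}(HB^{-1})=\sigma^2\nu .
$$
In (B), move the centering of $g^n$ onto the vectors $a_{k,n}$ and use $\mathbb E_yrr^\top\preceq\sigma^2\mathbf 1$. The left side of (C.4) is then at most
$$
\frac{\sigma^2R^2}{N^2}\sum_n\Big|\sum_ka_{k,n}\Big|^2\le\frac{\sigma^2R^2\gamma M^2}{N^2}\sum_{k,n}|a_{k,n}|_B^2=\frac{\varepsilon\sigma^2}S\sum_{k,n}|a_{k,n}|_B^2 .
$$

**Decomposition by epochs.** Let $m^{(q)}_k=\mathbb E_\pi\xi^{(q)}_k$, which is $M$-periodic. Let $\mu_q$ be the smallest number such that $\mathbb E_y\langle w,m^{(q)}\rangle^2\le\mu_q^2\|w\|_H^2$ for all $w$ supported in one epoch. Define sources by $f^{(0),n}=g^n$ and, for $q\ge1$ and $k\in I_e$,
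$$
f^{(q),n}_k=\Delta^nA_k^{(q)},\qquad A^{(q)}_k=-\sum_{j\le eM}G_{k-1-j}m^{(q)}_j .
$$

Expand $F=\langle w,\xi^{(p)}\rangle$ as a sum over times $k_1>\dots>k_p$. Consider the terms with at least one time in $I_e$. Group them by the number $q$ of times before $I_e$, and average over the earlier permutations. The result is
$$
Z_e=\sum_{q=0}^{p-1}\sum_{k\in I_e}w_k^{(p-1-q)\top}f^{(q)}_k . \tag{C.5}
$$
The other terms do not involve $\pi_e$. Therefore
$$
\mathbb E_\pi[F\mid\pi_{\ge e}]-\mathbb E_\pi[F\mid\pi_{>e}]=Z_e-\mathbb E_\pi[Z_e\mid\pi_{>e}],
$$
and orthogonality of martingale differences gives
$$
\operatorname{Var}_\pi F\le\sum_e\mathbb E_\pi Z_e^2 . \tag{C.6}
$$
If $w$ is supported in $I_e$, then also $\mathbb E_\pi F=\mathbb E_\pi Z_e$.

**The means.** For $1\le k\le M$, periodicity gives
$$
A^{(q)}_k=-\sum_{j=1}^MP_{kj}m^{(q)}_j,\qquad P_{kj}=\sum_{l\ge1}G_{k-1-j+lM}=G^\circ_{k-1-j}-G_{k-1-j}.
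$$
The absolute row and column sums of $\lambda P(\lambda)$ are at most $Q$. Hence, for deterministic vectors $h_k$,
$$
\mathbb E_y\Big(\sum_{k=1}^Mh_k^\top A^{(q)}_k\Big)^2\le Q^2\mu_q^2\sum_k|h_k|^2_{H^{-1}} .
$$
Take $h_k=\frac1N\sum_n\Delta^na_{k,n}$. By (3) and duality,
$$
|h_k|^2_{H^{-1}}\le\frac{R^2}N\sum_n|a_{k,n}|^2\le\varepsilon\sum_n|a_{k,n}|_B^2 .
$$
So $f^{(q)}$ satisfies (C.4) with $\alpha_q'=Q\sqrt\varepsilon\,\mu_q$. Take $K\ge Q^2$. Then (C.5) and Lemma C.2 yield
$$
\mu_p\le(K\varepsilon)^{(p-1)/2}\alpha_0'+\sum_{q=1}^{p-1}(K\varepsilon)^{(p-q)/2}\mu_q .
$$
Since $\mu_1=0$, induction gives $\mu_p\le2^{p-1}(K\varepsilon)^{(p-1)/2}\alpha'_0$. This proves (5).

**The variances.** It remains to verify (C.3) for $f^{(q)}$. Separate from $A_k^{(q)}$ the constant vector $\bar A=-\frac1MH^{-1}\sum_{j=1}^Mm_j^{(q)}$. By Lemma A.1,
$$
\Big|P_{kj}-\frac1{M\lambda}\Big|\le3Q\gamma,\qquad \lambda\sum_j\Big|P_{kj}-\frac1{M\lambda}\Big|\le2Q .
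$$
Thus, for every deterministic $h$,
$$
\mathbb E_y\big(h^\top(A^{(q)}_k-\bar A)\big)^2\le6Q^2\gamma\mu_q^2|h|^2,\qquad
\mathbb E_y(h^\top\bar A)^2\le\frac{\mu_q^2}M|h|^2_{H^{-1}} .
$$
With $h=\Delta^na$ and (3), the first inequality contributes at most $K\varepsilon\mu_q^2$ to $\alpha_q^2$. The vector $\bar A$ contributes at most $K\kappa'\mu_q^2$, where $\kappa'$ is as follows.

- In (A), the second inequality says that $|\bar A|_H^2\le\mu_q^2/M$. We may therefore take $\kappa'=\kappa/N$.
- In (B), $\phi_n^\top H^{-1}\phi_n\le N$, which gives $\frac1N\sum_n\Delta^nH^{-1}\Delta^n\preceq NH$. We may therefore take $\kappa'=1$.

In both settings $\nu\kappa'\le\varepsilon$; in (A) this uses $\nu\le\gamma M\operatorname{Tr}H$. By (5), for $q\ge1$,
$$
\alpha_q^2+\alpha_q'^2\le K(\varepsilon+\kappa')\mu_q^2\le(1+\nu)\frac{\sigma^2}S(K\varepsilon)^q .
$$
The final bound also holds for $q=0$. Apply Lemma C.2 to the $p$ terms of (C.5), and use Minkowski's inequality in (C.6). This proves (4).

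**Stationarity.** Apply (4) and (5) to sequences supported at one step. For $\varepsilon\le c$, the series for $\xi_k$ converges in mean square, uniformly in $k$. The same holds for $\theta_k$, since $G$ is summable. Summing the defining recursions shows that the limit is a run of SGD. Given the labels, it is a square-integrable, shift-equivariant function of the independent permutations. By the ergodic theorem, its empirical first and second moments converge to their expectations averaged over one epoch.

Finally, take two runs with the same batches from step $1$ on, and let $E_k$ be the difference of their weights at step $k-1$. Then
$$
E_k=h_k-\sum_{1\le j<k}G_{k-1-j}\Delta_jE_j ,
$$
where $h$ is the exponentially decaying noise-free solution. Iterate this equation. The reflection $k\mapsto1-k$ preserves the law of the batches and turns the $p$-th iterate into a sequence of the form $w^{(p)}$. Lemma C.1 therefore gives $\sum_k|E_k|^2<\infty$ almost surely, for each fixed initial difference. By linearity, this holds simultaneously for all initial differences. The two runs have the same limiting empirical moments. ∎

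## Appendix D. Calculation of the Surviving Noise

We first fix the labels. Put $a^n=\Delta^nu$. For $1\le k\le M$, the deviation of $\theta^{(1)}_{k-1}$ from its epoch average is $\tilde A_k+\sum_jJ_{kj}g_j$. Here $\tilde A_k$ depends only on earlier epochs and has mean zero, and $\sum_k\tilde A_k=0$. Hence
$$
\sum_{k=1}^Mu^\top\xi_k^{(2)}=\sum_ka_k^\top\tilde A_k+\sum_{k,j}a_k^\top J_{kj}g_j ,
$$
and the two terms are uncorrelated.

Let $k(t)$ be the step of slot $t$, and let $\pi(t)$ be its example. The second term equals $\sum_{t,t'}\mathsf A(t,t';\pi(t),\pi(t'))$, where
$$
\mathsf A(t,t';n,m)=S^{-2}a^{n\top}J_{k(t)k(t')}\,g^m .
$$
This array is centered in all four indices. Regard it as an operator on the $N\times N$ matrices with zero row and column sums.

Let $\Pi$ be the projection onto centered vectors. Under simultaneous permutation of rows and columns, that matrix space splits into four inequivalent, absolutely irreducible representations [18]:

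- the multiples of $\Pi$;
- the matrices $\Pi\operatorname{Diag}(v)\Pi$ with $\sum_tv_t=0$, of dimension $d_1=N-1$;
- the symmetric matrices with zero diagonal, of dimension $d_2=N(N-3)/2$;
- the antisymmetric matrices, of dimension $d_3=(N-1)(N-2)/2$.

Let $\mathsf P_0,\dots,\mathsf P_3$ be the corresponding orthogonal projections. The second term is the Hilbert–Schmidt inner product of $\mathsf A$ with the operator representing $\pi$. Apply Schur orthogonality to it, and the analogue of (2) to the first term. This gives the exact formula
$$
M\,u^\top Wu=\mathbb E_y\bigg[\frac1{S(N-1)}\sum_{k,n}a^{n\top}\operatorname{cov}_\pi(\tilde A_k)\,a^n+\sum_{r=1}^3\frac{\|\mathsf P_r\mathsf A\mathsf P_r\|_F^2}{d_r}\bigg]. \tag{D.1}
$$

*Proof of Proposition 4.2.* Let $\mathsf P=\mathsf P_0+\mathsf P_1$. The map $v\mapsto\operatorname{diag}(\Pi\operatorname{Diag}(v)\Pi)$ has eigenvalues $1-2/N$ and $1-1/N$. Both are at least $1/2$, so $\|\mathsf PZ\|_F^2\le2\sum_tZ_{tt}^2$ for every doubly centered matrix $Z$.

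In both cases of the proposition, $\mathbb E_y|g^m|^2\le4\sigma^2R^2$. Also $\|J_{kj}\|\le4\gamma$ and $\sum_n|a^n|^2\le NR^2|u|_H^2$. With $h=64\varepsilon^2\sigma^2|u|_H^2/S^2$, we obtain
$$
\mathbb E_y\|\mathsf A\|_F^2\le N^4h,\qquad
\mathbb E_y\big(\|\mathsf P\mathsf A\|_F^2+\|\mathsf A\mathsf P\|_F^2\big)\le4N^3h,\qquad
\mathbb E_y\|\mathsf P_1\mathsf A\mathsf P_1\|_F^2\le4N^2h .
$$
We may therefore make three changes in (D.1), each at a cost of at most $KNh$:

1. Drop the term $r=1$.
2. Replace $1/d_2$ and $1/d_3$ by $2/(N-1)^2$, from which they differ by $O(N^{-3})$.
3. Replace $\mathsf P_2$ by the symmetrizing projection $\mathsf P+\mathsf P_2$.

The sum over $r$ becomes
$$
\frac1{(N-1)^2}\sum_{t,t',n,m}\big[\mathsf A(t,t';n,m)^2+\mathsf A(t,t';n,m)\,\mathsf A(t',t;m,n)\big].
$$
By (2),
$$
M\Sigma_{\rm in}=\mathbb E_y\sum_k\Big[\operatorname{cov}_\pi\tilde A_k+\frac1S\sum_jJ_{kj}C_0J_{kj}\Big].
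$$
So the squares combine with the first term of (D.1) to give $M$ times the approximation in (6). The mixed products give $M$ times (7). After division by $M$, the error is at most $KSh$, as claimed.

In (B), $\sum_na^n=0$ gives $T_u=\frac1{N-1}\sum_nr_n\phi_na^{n\top}$. Hence $\mathbb E_y\|T_u\|_F^2\le K\sigma^2R^4|u|_H^2/N$. The term (7) is at most $16M\gamma^2\|T_u\|_F^2/S^2$ in absolute value, so it is absorbed in the error. ∎

## Appendix E. Variance Calculation

We prove Theorem 4.3. Fix $i$, and write $u=u_i$, $\lambda=\lambda_i$ and $\hat x=\hat x_i$. Abbreviate $\mathbb E_y\operatorname{Var}_\pi$ by $\operatorname{Var}$. For $k_0\in\{1,\dots,M\}$, let $w_k=G_{k_0-k}(\lambda)u$, so that $u^\top\theta_{k_0}=-\langle w,\xi\rangle$.

By Theorem 4.1, $\sigma^2_{\theta,i}$ is a sum of two terms. One is the variance of $\mathbb E_\pi u^\top\theta_{k_0}$ over $k_0$. The other is the average of $\operatorname{Var}\langle w,\xi\rangle$ over $k_0$.

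**Periodic motion of the mean.** The deviation of $\mathbb E_\pi u^\top\theta_{k_0}$ from its epoch average is
$$
-\sum_{j=1}^M\Big(G^\circ_{k_0-j}-\frac1{M\lambda}\Big)u^\top\mathbb E_\pi\xi_j .
$$
Sum (5) over $p\ge2$ using Minkowski's inequality, and apply Lemma A.1(ii). The mean square of this deviation is at most $K\nu\varepsilon\hat xs^2\le K\delta\hat xs^2$.

**The first two orders.** Let $w^e$ be the restriction of $w$ to $I_e$. Split it as $\bar w^e+\tilde w^e$, where $\bar w^e$ is its constant part. Since $\langle\bar w^e,g\rangle=0$,
$$
\langle w,g+\xi^{(2)}\rangle=\sum_e\Big[\underbrace{\langle\tilde w^e,g\rangle}_{U_e}+\underbrace{\langle\bar w^e,\xi^{(2)}\rangle}_{U'_e}+\underbrace{\langle\tilde w^e,\xi^{(2)}\rangle}_{U''_e}\Big].
$$
Because $\mathbb E_\pi\Delta_k=0$, the mean of each bracket conditional on the earlier permutations does not depend on them. Different brackets are therefore uncorrelated, given the labels. By (2), (3) and (4),
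$$
\operatorname{Var}U_e\le K\frac{\sigma^2}S\|\tilde w^e\|_H^2,\quad
\operatorname{Var}U'_e\le K\frac{\sigma^2}S\delta^2\|w^e\|_H^2,\quad
\operatorname{Var}U''_e\le K\frac{\sigma^2}S\delta^2\|\tilde w^e\|_H^2 .
$$
By the definition of $W$,
$$
\operatorname{Var}U'_e=u^\top Wu\,\big(\|w^e\|_2^2-\|\tilde w^e\|_2^2\big),
$$
and (4) gives $u^\top Wu\le K\sigma^2\delta^2\lambda/S$. Bound the cross terms by Cauchy–Schwarz, using $\delta\le1$ and $\|\tilde w^e\|_H\le\|w^e\|_H$. This yields
$$
\big|\operatorname{Var}(U_e+U'_e+U''_e)-\operatorname{Var}U_e-u^\top Wu\,\|w^e\|_2^2\big|\le K\frac{\sigma^2}S\delta\,\|\tilde w^e\|_H\|w^e\|_H .
$$
Sum over $e$ with Lemma A.1(iv), and average over $k_0$. Since $\sum_e\|w^e\|_2^2=\Gamma_0(\lambda)$, we obtain
$$
\Big|\frac1M\sum_{k_0}\operatorname{Var}\langle w,g+\xi^{(2)}\rangle-\hat\sigma_i^2\Big|\le K\delta\hat xs^2 .
$$

**Higher orders.** We have $\|w\|_H^2\le Q\gamma$. By (4), the variance of $\sum_{p\ge3}\langle w,\xi^{(p)}\rangle$ is at most $K(1+\nu)\varepsilon^2s^2=K\rho^2$. Including these orders changes the averaged variance by at most
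$$
K\rho\big(\hat\sigma_i^2+\delta\hat xs^2\big)^{1/2}+K\rho^2\le K\big(\rho\hat\sigma_i+\delta\hat xs^2+\rho^2\big).
$$
This proves the first inequality of (9).

**Velocities.** The time-averaged velocity is zero, so $\sigma_{v,i}$ and $\sigma_{v,i,0}$ are mean-square norms. Take $w_k=D_{k_0-k}u$. By the triangle inequality,
$$
|\sigma_{v,i}-\sigma_{v,i,0}|^2\le\frac1M\sum_{k_0}\mathbb E_y\mathbb E_\pi\langle w,\xi-g\rangle^2 .
$$
Bound the variance by (4). Bound the mean by (5), after periodizing $w$. The right side is then at most
$$
K\delta^2\frac{\sigma^2\lambda}S\Big(\sum_hD_h^2+\sum_{r=1}^M(D_r^\circ)^2\Big)\le K\delta^2s^2\eta\lambda ,
$$
by Lemma A.1(iii). ∎

## Appendix F. Derivation of the Closed Form

We prove Corollary 5.1. Eventually $Q=1$, so the constants are uniform. Every example has leverage $d/N$. Hence $\mathbb E_yr_n^2=\sigma^2(1-d/N)$ and $\mathbb E_yC_0=\frac{N-d}{N-1}\sigma^2H$. In particular, $\Sigma_{\rm in}$ is diagonal in the Hessian eigenbasis.

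**A continuous-time calculation.** Consider the periodically stationary solution of $dY=-xY\,dt+dZ$, where $Z$ is an independent Brownian bridge on each unit interval. The time-averaged autocovariance of $dZ$ is a unit point mass at zero minus $(1-|h|)_+$. The time-averaged variance of $Y$ is therefore
$$
\frac1{2x}\Big(1-2\int_0^1(1-h)\mathrm e^{-xh}dh\Big)=\frac{\Phi(x)}{2x}.
$$
The innovation $Y(1)-\mathrm e^{-x}Y(0)$ is independent of $Y(0)$ and has variance $\frac{1-\mathrm e^{-2x}}{2x}-\frac{(1-\mathrm e^{-x})^2}{x^2}$. Thus
$$
\operatorname{Var}Y(0)=\frac1{2x}-\frac{\tanh(x/2)}{x^2}.
$$
The epoch average of $Y$ is $(Y(0)-Y(1))/x$, with variance $2(1-\mathrm e^{-x})\operatorname{Var}Y(0)/x^2$. Subtracting this from the time-averaged variance gives the within-epoch variance $\Phi_{\rm in}(x)/(2x)$. In particular $0<\Phi_{\rm in}\le\Phi$. By their asymptotics, both functions are comparable to $\min(1,x)$.

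**Passage to discrete time.** Let $\Lambda_+\ge\Lambda_-$ be the roots of $\Lambda^2-(1+\beta-\eta\lambda)\Lambda+\beta$. Since $(1-\Lambda_+)(1-\Lambda_-)=\eta\lambda$, we have, uniformly over the spectrum,
$$
G_h=\gamma'(\Lambda_+^{h+1}-\Lambda_-^{h+1}),\qquad \Lambda_+=\mathrm e^{-x'/M},\qquad
\gamma'/\gamma\to1,\quad x'/x\to1,\quad\Lambda_-\to\beta .
$$
View $G_{k_0-k}/\gamma'$ as a step function of $t$, constant on each interval $((k-1)/M,k/M]$. For $t_0$ in the interval belonging to $k_0$, its squared $L^2$ distance from $\mathrm e^{-x'(t_0-t)}\mathbf 1_{t\le t_0}$ is
$$
O(1/M+x'/M^2)=o(\min(1,1/x)).
$$
By (2), the discrete and continuous standard deviations are, up to a known factor, the same seminorm of the respective kernels. This seminorm is dominated by the $L^2$ norm. The same holds after subtracting the average over $t_0$. Therefore, uniformly in $j$,
$$
\sigma^2_{\theta,j,0}\sim\tfrac12s^2\Phi(x_j),\qquad u_j^\top\Sigma_{\rm in}u_j\sim\tfrac12s^2\Phi_{\rm in}(x_j).
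$$

**The floor.** We have $(u_i^\top\Delta^nu_j)^2=\lambda_i\lambda_j$ for $j\ne i$, and $u_i^\top\Delta^nu_i=0$. By (6), the second term of (8) is
$$
(1+o(1))\,\frac{s^2}{4N}\sum_{j\ne i}x_j\Phi_{\rm in}(x_j)+O(\varepsilon^2s^2).
$$
The missing term $j=i$ is at most $\varepsilon s^2\Phi(x_i)$. By Cauchy–Schwarz,
$$
\varepsilon^2\le\Big(\frac1N\sum_j\max(1,x_j)\Big)\Big(\frac1N\sum_jx_j\hat x_j\Big)\le K\Big(\varepsilon+\frac dN\Big)\Phi_0=o(\Phi_0).
$$
Since $\delta^2\le2\varepsilon$ and $\rho^2\le2\varepsilon^2s^2$, every term in the weight bound of (9) is $o\big(s^2(\Phi(x_i)+\Phi_0)\big)$. This proves the weight formula.

For the velocity, subtracting epoch averages reduces $\sum_hD_h^2$ by at most $(\sum_h|D_h|)^2/M\le4\gamma^2/M$. Then (1) and (2) give $\sigma^2_{v,i,0}\sim s^2\eta\lambda_i/(1+\beta)$, and (9) gives the same for $\sigma^2_{v,i}$. ∎
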